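# A Covering Law for Observationally Informed Adaptive Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounded observational study can capture the shape of a treatment effect and still misplace the boundary between benefit and harm. We ask how well $n$ adaptively placed experiments can repair the resulting policy, with covariates uniform on $[0,1]^d$ and free choice of whom to recruit. The answer is a covering problem: at precision $\varepsilon$ the trial can afford about $n\varepsilon^2$ cubes, and it loses the part of $\{|\tau|\le\varepsilon\}$ that these cannot cover. We prove an upper bound of this form for every bounded observational prior, using one design that is told neither the smoothness nor the margin. We also prove a corresponding local lower bound.

Suppose the observational contrast is known and $s$-Hölder with $s\le2$, its bias is $\alpha$-Hölder with $\alpha\ge s$, and the margin exponent satisfies $0<\gamma\le\min(1,d/s)$. Up to logarithms, the minimax regret is then
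$$\max\Big\{n^{-\frac{\alpha(1+\gamma)}{2\alpha+d-s\gamma}},\ n^{-\frac{2\alpha}{2\alpha+d-1}}\Big\}.$$
We also determine the rate for inaccurate priors, and for $s>2$ when $\gamma\le\min\{1/(\lceil s\rceil-1),d/s\}$. Taking $\alpha=s$ closes a gap in nonparametric active learning for $1<s\le2$ and $d\ge2$. For every $s>1$ and $0<\gamma<1$, we improve the earlier active learning upper bound by a power of $n$.

## 1 Introduction

Trials are often run to decide who should be treated, and a large but confounded observational study is often available beforehand. Gao et al. (2026) proposed freezing the observational estimate and spending an adaptive trial on its residual error. They bound the squared error and the posterior variance of the estimated effect. For the policy objective they give an acquisition rule and experiments, but no rate.

**Motivation.** Policy learning offers two savings. A smooth residual can be learned on large cells, and an adaptive trial can ignore cells far from the decision boundary. How these savings combine is unclear. Even without a prior, the published bounds for adaptive learning do not match in general once the smoothness exceeds one (Minsker, 2012; Locatelli et al., 2017).

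> **Key Question:** Given an observational prior, what is the smallest policy error that $n$ adaptive experiments can guarantee, and which design attains it?

**Challenges.** ① *Two smoothness scales.* The residual sets the size of a cell, while the rougher total effect sets how many cells meet the boundary. ② *Unequal stakes.* Two undecided cells can cost the same to resolve and hold very different shares of the undecided population. ③ *Unknown prior quality.* The design must work without knowing how smooth the residual is.

**Contributions.** ① *A covering law.* Theorems 1 and 2 bound the policy error from above and below by the same geometric quantity. ② *One design for every prior.* For Hölder residuals and margin exponents at most one, our design is minimax for each fixed prior, up to logarithms and a constant enlargement of the class (Corollary 1). ③ *Sharp rates.* Theorem 3 solves the covering problem when $s\gamma\le d$ and $\gamma\max(1,\lceil s\rceil-1)\le1$. Theorem 4 gives an upper bound at every smoothness for an exactly known observational contrast. ④ *Active learning.* Corollary 2 shows that neither previously published rate is the minimax rate in general.

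## 2 Preliminaries and Problem Setup

### 2.1 Causal Estimands and Targets

Let $\mathcal X=[0,1]^d$, and write $|S|$ for volume. The mean potential outcome under arm $t\in\{0,1\}$ is a measurable function $\mu(x,t)\in[-1,1]$. The conditional average treatment effect is $\tau=\mu(\cdot,1)-\mu(\cdot,0)$, and the optimal policy is $\pi=\mathbb I(\tau>0)$. For $p\ge0$, define
$$\mathrm{Err}_p(\hat\pi)=\int_{\mathcal X}|\tau(x)|^p\,\mathbb I\big(\hat\pi(x)\ne\pi(x)\big)\,dx .$$
With $0^0=1$, the case $p=0$ is the average policy error and $p=1$ is the regret. A target density bounded above and below would change only constants.

### 2.2 Data Sources

The observational study supplies a frozen estimate of the contrast. This is a bounded measurable function $f$, which we call the *prior*.

A *design* makes at most $n$ sequential queries $(x,t)\in\mathcal X\times\{0,1\}$ and returns a policy. Given the past, each outcome has mean $\mu(x,t)$ and 1-sub-Gaussian noise. Suprema over $\tau$ include all compatible outcome laws. Our lower bounds already hold for $\mu(\cdot,0)=0$, with either standard Gaussian noise or outcomes in $\{-1,1\}$.

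### 2.3 Problem Setup

Let $\|\cdot\|_s$ be the Hölder norm. It bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the top derivatives. The margin condition is
$$|\{|\tau|\le z\}|\le Mz^\gamma\quad\text{for all }z>0.\tag{1}$$

Fix $0<s\le\alpha$ and $L>0$. For $\omega\in[0,\infty]$, let $\mathcal F_f(\omega)$ contain the effects that satisfy (1) and can be written as
$$\tau=\tau_o+\delta,\qquad\|\tau_o\|_s\le L,\quad\|\delta\|_\alpha\le L,\quad\|f-\tau_o\|_\infty\le\omega.$$
Here $\tau_o$ is the observational contrast, $\delta$ corrects its confounding, and $\omega$ is its estimation error. Under the usual regression conditions, $n_O$ observations give $\omega$ of order $(\log n_O/n_O)^{s/(2s+d)}$ (Stone, 1982).

> **Design Objective.** Determine and attain
> $$R_n(\omega)=\sup_f\ \inf_{\text{designs}}\ \sup_{\tau\in\mathcal F_f(\omega)}\mathbb E\,\mathrm{Err}_p .$$

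Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,s,\alpha,\gamma,p,L,M$ and the degree $r$ below. They never depend on $n,f,\tau$ or $\omega$.

## 3 Principles for Policy-Directed Design

For a set $S$, a dyadic side $h\in\{1,\frac12,\frac14,\dots\}$ and $k\ge0$, define the *uncovered mass*
$$T(S,h,k)=\min\Big\{\big|S\setminus\textstyle\bigcup_{Q\in\mathcal O}Q\big|:\ \mathcal O\text{ is a family of at most }k\text{ dyadic cubes of side }h\Big\}.$$
Set $T(S,0,k)=|S|$. This quantity is nonincreasing in $h$ and $k$. Subdividing cubes gives $T(S,h/2,2^dk)\le T(S,h,k)$.

**Principle 1 (The prior sets the cell size).** At precision $\varepsilon$, a cell can be as large as the region on which the residual is within $\varepsilon$ of a polynomial. Resolving it costs about $\varepsilon^{-2}$ experiments, whatever its size.

**Principle 2 (Undecided mass sets the priority).** The budget buys about $n\varepsilon^2$ cells at that precision. They should be the cells that hold the most undecided mass.

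## 4 The Covering Design

The inputs are $f$, a budget $n\ge4$ and a maximal degree $r$. Let $V$ be the span of $f$ and the polynomials of degree at most $r$. Put
$$D=1+\binom{r+d}{d},\quad J=\lceil\log_2n\rceil,\quad\bar n=\frac n{128DJ^6},\quad\varepsilon_j=2^{-j},\quad k_j=\lfloor\bar n\varepsilon_j^2\rfloor .$$

### 4.1 Local Fits

On a cube $Q$, take a basis of $V|_Q$. Choose $\dim V|_Q\le D$ points at which the absolute evaluation determinant is at least half its supremum. By Cramer's rule, the associated Lagrange functions are bounded by 2 on $Q$.

A *level-$j$ fit* samples each arm $8J^2\varepsilon_j^{-2}$ times at each of these points and interpolates the empirical contrasts in $V|_Q$.

### 4.2 Budgeted Acquisition Algorithm

Start with the undecided set $U_0=\mathcal X$ and $\hat\pi\equiv0$. For $j=0,\dots,J$:

1. For every dyadic side $h\ge2^{-J^2}$, pick the $(J+1)k_j$ cubes of side $h$ with the largest $|Q\cap U_j|$. If there are fewer, pick them all. Run a level-$j$ fit on each.
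2. For each $x\in U_j$ lying in a picked cube, let $\hat\tau_j(x)$ be the fit from the smallest such cube. Set $\hat\pi(x)=\mathbb I(\hat\tau_j(x)>0)$.
3. Let $U_{j+1}$ consist of those points from step 2 with $|\hat\tau_j(x)|\le5D\varepsilon_j$.

The design uses at most $(J+1)^2(J^2+1)\,16DJ^2\,\bar n\le n$ experiments. It does not depend on $p,s,\alpha,\gamma,L,M$ or $\omega$.

**Remark (Finite pools).** Suppose both outcome surfaces are Hölder continuous, and take an i.i.d. uniform pool of $n^C$ units with $C$ large. Except with superpolynomially small probability, every point has $n$ units close enough that substituting them biases each contrast by at most $\varepsilon_J$. After adjusting constants, the upper bounds therefore hold with each unit used once. The lower bounds hold for pools of any size.

## 5 Theoretical Analysis

We first reduce the statistical problem to a covering problem and then solve the covering problem. Proofs are in Appendix A.

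### 5.1 The Covering Law

Let $h_j$ be the largest dyadic side $h\ge2^{-J^2}$ such that, on every dyadic cube of side $h$, the effect $\tau$ is uniformly within $\varepsilon_j$ of a member of $V$. Set $h_j=0$ if there is none.

**Theorem 1 (Upper bound).** *For every prior $f$, every effect $\tau$ and every $p\ge0$, the covering design satisfies*
$$\mathbb E\,\mathrm{Err}_p\le6(20D)^p\sum_{j=0}^J\varepsilon_j^p\;T\big(\{|\tau|\le20D\varepsilon_j\},\,h_j,\,\bar n\varepsilon_j^2\big)+2^pe^{-J^2}.$$

Because $V$ contains the polynomials, a misleading prior cannot make this bound worse than it is for $f=0$.

**Theorem 2 (Lower bound).** *Let $\tau_0$ be measurable with $\|\tau_0\|_\infty\le\frac14$. Let $0<\varepsilon\le\frac1{16}$ and let $h$ be dyadic. For every design with budget $n$, even one that knows $\tau_0$, there is a smooth $g$ with*
$$\|g\|_\infty\le4\varepsilon,\qquad\|g\|_a\le C_{a,d}\,\varepsilon h^{-a}\quad\text{for all }a>0,$$
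*such that under $\tau=\tau_0+g$,*
$$\mathbb E\,\mathrm{Err}_p\ge\frac{\varepsilon^p}{8\cdot3^d}\;T\big(\{|\tau_0|\le\varepsilon\},\,h,\,144\cdot3^dn\varepsilon^2\big).$$
*If $\tau_0$ satisfies (1) with $0<\gamma\le1$, then $g$ can be chosen so that $\tau$ satisfies (1) with constant $120M$.*

Let $\mathcal A_f(L,M)$ be the set of effects satisfying (1) and $\|\tau-f\|_\alpha\le L$. No regularity is required of $f$.

**Corollary 1 (Optimality for each prior).** *Let $\alpha\le r+1$ and $0<\gamma\le1$. For all large $n$ and every $f$, the worst-case risk of the covering design over $\mathcal A_f(L,M)\cap\{\|\tau\|_\infty\le\frac14\}$ is at most*
$$CJ\inf_{\text{designs with budget }\lfloor c\bar n\rfloor}\ \sup_{\tau\in\mathcal A_f(2L,120M)}\mathbb E\,\mathrm{Err}_p+2^pe^{-J^2}.$$

### 5.2 Sample Complexity: Sharp Minimax Rates

Put $m=\max(1,\lceil s\rceil-1)$, so that $m=1$ whenever $s\le2$. Define
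$$H(\varepsilon)=\begin{cases}\varepsilon^{1/\alpha},&\varepsilon>\omega,\\ \varepsilon^{1/s},&\varepsilon\le\omega,\end{cases}\qquad N(\ell,h)=\max(\ell,h)^{s\gamma-1}h^{1-d},$$
$$\Lambda(n,\omega)=\sup\Big\{\varepsilon^{p+1/m}\ell^{\,s(\gamma-1/m)}:\ 0<\varepsilon\le\ell^s\le1,\ \ N(\ell,H(\varepsilon))\ge n\varepsilon^2\Big\}.$$
In the remaining statements we assume $\alpha\le r+1$ and that $n$ is large. For the lower bounds we assume that $M$ exceeds a constant depending on $d,s,\gamma,L$.

**Theorem 3 (Minimax rate).** *Suppose $0<\gamma\le1/m$ and $s\gamma\le d$. Uniformly in $\omega\in[0,\infty]$,*
$$c\,\Lambda(n,\omega)\le R_n(\omega)\le(\log n)^C\Lambda(n,\omega),$$
*and the covering design attains the upper bound. Moreover,*
$$\Lambda(n,0)=\max\Big\{n^{-\frac{\alpha(p+\gamma)}{2\alpha+d-s\gamma}},\ n^{-\frac{\alpha(p+1/m)}{2\alpha+d-1}}\Big\},\tag{2}$$
*and $\Lambda(n,0)\le\Lambda(n,\omega)\le\max\{\Lambda(n,0),\omega^{p+\gamma}\}$.*

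**Interpretation.** The two terms of (2) come from different boundaries. In the first, the effect is small near a Cantor set of dimension $d-s\gamma$. In the second, it vanishes on one smooth hypersurface. The hypersurface puts less mass at risk, but when $s\gamma>1$ it meets more cells and so costs more to resolve.

The two savings compound. If $\alpha>s$, $d\ge2$ and $s\gamma<d$, then (2) is polynomially smaller than the adaptive rate without a prior. It is also polynomially smaller than the passive plug-in rate $n^{-\alpha(p+\gamma)/(2\alpha+d)}$.

**Theorem 4 (Arbitrary smoothness).** *For all $s>0$ and $\gamma>0$, the covering design gives*
$$R_n(0)\le(\log n)^C\,n^{-\frac{\alpha(p+\gamma)}{2\alpha+d-\min(1,s\gamma)}}.$$
*This is sharp up to the logarithm if $\gamma\le\min(1,1/s)$ or if $1/\gamma$ is an integer.*

### 5.3 Surpassing Known Active Learning Rates

Active binary classification is the case of labels in $\{-1,1\}$ with mean $\tau(x)$ and no prior. Its excess risk is $\mathrm{Err}_1$. For $s>1$, the lower bound of Minsker (2012), stated for $s\gamma\le d$, and the upper bound of Locatelli et al. (2017) are, up to logarithms,
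$$n^{-\frac{s(1+\gamma)}{2s+d-s\gamma}}\qquad\text{and}\qquad n^{-\frac{s(1+\gamma)}{2s+d-\gamma}}.$$
Locatelli et al. show that the second is sharp at $\gamma=1$.

**Corollary 2 (No prior).** *Consider active classification with uniform covariates, $\|\tau\|_s\le L$, and (1) with $0<\gamma\le1$. If $1<s\le2$ and $d\ge2$, the minimax excess risk is, up to logarithms,*
$$\begin{cases}n^{-\frac{s(1+\gamma)}{2s+d-s\gamma}},&\gamma\le\gamma_*,\\[2pt] n^{-\frac{2s}{2s+d-1}},&\gamma\ge\gamma_*,\end{cases}\qquad\text{where }\gamma_*=\frac{2s+d+1}{4s+d-1}<1.$$
*For every $s>1$ and $d\ge1$, it is at most $n^{-s(1+\gamma)/(2s+d-\min(1,s\gamma))}$ up to logarithms. This last bound is sharp if $s\gamma\le1$ or $1/\gamma$ is an integer.*

With uniform covariates, the earlier upper bound is therefore polynomially loose for every $s>1$ and $0<\gamma<1$. For $1<s\le2$, $d\ge2$ and $\gamma_*<\gamma<1$, both earlier rates are loose, and the true rate does not depend on $\gamma$. For example, $s=d=2$ and $\gamma=0.9$ give the exponent $0.8$, against earlier bounds of $0.745$ and $0.905$.

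## 6 Related Works

Kallus et al. (2018) correct an observational contrast with trial data. Rosenman and Owen (2021) use observational data to plan a stratified trial. Our formulation, with a frozen prior and sequential choice of units and arms, follows Gao et al. (2026). J. Gao et al. (2026) obtain minimax rates for budgeted experiments under linear realizability. Cai and Wei (2021) and Reeve et al. (2021) study nonparametric classification with transfer under passive sampling.

The closest technical work is on active learning. Castro and Nowak (2008) treat smooth boundary fragments, where the hypersurface rate already appears. Minsker (2012) and Locatelli et al. (2017) successively refine an undecided region. The latter also adapt to smoothness by giving priority to conservative runs. We use both ideas, and add a cap on the number of refined cells with selection by undecided mass. Audibert and Tsybakov (2007) give the passive plug-in rates. Sublevel-set geometry also governs the bounds of Wang et al. (2018) for optimization and of Bachoc et al. (2021) for noiseless level sets.

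Our interpolation points form a barycentric spanner (Awerbuch and Kleinberg, 2008). Theorem 2 uses Assouad's method. The decomposition in Lemma 1 is of the Calderón–Zygmund type used by Fefferman and Phong (1978).

## 7 Discussion and Conclusion

An observational prior helps policy learning by enlarging the cells that a trial can resolve at a given cost. The remaining error is the part of the margin that the affordable cells miss. This gives one near-optimal design for all priors, and explicit rates in the ranges stated above.

**Future works.** We have no closed-form rate for $s>2$ when $1/m<\gamma<1$ and $1/\gamma$ is not an integer, although Corollary 1 applies there. Our lower bounds do not cover $\gamma>1$, which permits sign changes only when $s<1$. They cover $s\gamma>d$ explicitly only for integer $1/\gamma$. We have not optimized the logarithms, studied small pools or computational cost, or evaluated the design empirically.

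## Appendix A: Theoretical Analysis Details

### A.1 Proof of Theorem 1

**Step 1: Accuracy of the fits.** Each empirical contrast uses fresh outcomes. At level $j$, it errs by more than $\varepsilon_j$ with conditional probability at most $2e^{-2J^2}$. There are at most $n\le2^J$ contrasts, so all are accurate with probability at least $1-e^{-J^2}$. The complementary event contributes at most $2^pe^{-J^2}$ to the risk. We work on the accurate event.

Let $Q$ be picked at level $j$ with side at most $h_j$. Choose $v\in V$ within $\varepsilon_j$ of $\tau$ on $Q$. Interpolation reproduces $v$, and each datum is within $2\varepsilon_j$ of $v$. The fit therefore has error at most $\varepsilon_j+4D\varepsilon_j\le5D\varepsilon_j$ on $Q$.

**Step 2: Locating the mistakes.** Set $G_0=\mathcal X$. Let $W_j$ be the part of $G_j$ outside all cubes of side $h_j$ picked at level $j$, with $W_j=G_j$ if $h_j=0$. Put $G_{j+1}=(G_j\setminus W_j)\cap U_{j+1}$.

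At a point of $G_j\setminus W_j$, the smallest picked cube has side at most $h_j$. By Step 1, the point either leaves the undecided set with the correct label, or enters $G_{j+1}$ with $|\tau|\le10D\varepsilon_j$. Induction gives
$$G_j\subseteq S_j:=\{|\tau|\le20D\varepsilon_j\},\qquad G_j\subseteq U_j\subseteq G_j\cup\bigcup_{i<j}W_i .$$
Since $k_J=0$, the set $G_{J+1}$ is empty. Every mistake thus lies in some $W_j$, and
$$\mathrm{Err}_p\le(20D)^p\sum_j\varepsilon_j^p|W_j|.$$

**Step 3: Controlling the effect of inaccurate fits.** Let $t_j=T(S_j,h_j,k_j)$ and $b_j=\sum_{i<j}|W_i|$. We claim that
$$|W_j|\le t_j+(t_j+b_j)/J.\tag{3}$$
This is immediate if $h_j=0$ or $k_j=0$. Otherwise let $\mathcal O$ attain $t_j$. Outside the cubes of $\mathcal O$, the set $G_j$ has mass at most $t_j$ and $U_j$ has mass at most $t_j+b_j$.

If a cube of $\mathcal O$ is not picked, then at least $Jk_j$ picked cubes of side $h_j$ lie outside $\mathcal O$. Each holds at least as much of $U_j$ as the unpicked cube. That cube therefore holds at most $(t_j+b_j)/(Jk_j)$. Summing over at most $k_j$ such cubes proves (3).

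Put $Z_j=\sum_{i\le j}\varepsilon_i^p|W_i|$. Since $\varepsilon_j^p$ is nonincreasing, (3) gives $Z_j\le(1+1/J)Z_{j-1}+2\varepsilon_j^pt_j$. Hence $Z_J\le2e\sum_j\varepsilon_j^pt_j$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Step 1: Perturbations.** Fix a smooth $\varphi$ with values in $[0,1]$, equal to 1 on the unit cube and supported in the open concentric cube of side 3. Write $\varphi_Q$ for its rescaling to $Q$. Split the cubes of side $h$ into $3^d$ classes by their indices modulo 3. Within a class, the supports are disjoint.

For one class, draw independent uniform signs $\sigma_Q$ and an independent $u$ uniform on $[-\varepsilon,\varepsilon]$. Set
$$g=u+3\varepsilon\sum_Q\sigma_Q\varphi_Q .$$
The norm bounds follow by scaling. Let $S=\{|\tau_0|\le\varepsilon\}$. For $Q$ in the class, $\sigma_Q\tau\ge\varepsilon$ on $S\cap Q$.

**Step 2: Testing.** Let $n_Q$ be the expected number of queries in the support of $\varphi_Q$, averaged over $(u,\sigma)$. Then $\sum_Qn_Q\le n$. Call $Q$ *light* if $n_Q\le1/(144\varepsilon^2)$. At most $144n\varepsilon^2$ cubes of the class are not light.

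All means lie in $[-\frac12,\frac12]$. For Gaussian or binary outcomes with means $a,b$ in this range, the Kullback–Leibler divergence is at most $2(a-b)^2$. Flipping $\sigma_Q$ changes the mean by at most $6\varepsilon$, and only on the support of $\varphi_Q$.

By convexity, the chain rule and Pinsker's inequality, the transcript laws given $\sigma_Q=1$ and $\sigma_Q=-1$ are within total variation $6\varepsilon\sqrt{n_Q}$. For light $Q$ this is at most $\frac12$. Each $x\in S\cap Q$ is then mislabelled with probability at least $\frac14$.

**Step 3: Preserving the margin.** Suppose $\tau_0$ satisfies (1) with $\gamma\le1$. For $z\ge\varepsilon$ we have $\{|\tau|\le z\}\subseteq\{|\tau_0|\le5z\}$, which has volume at most $5Mz^\gamma$.

For $z<\varepsilon$, fix $\sigma$. Let $\nu$ be the image of Lebesgue measure under $\tau-u$, restricted to $[-2\varepsilon,2\varepsilon]$. It does not depend on $u$, and its mass is at most $M(5\varepsilon)^\gamma$. The Hardy–Littlewood inequality states that
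$$\Big|\Big\{y:\sup_{z>0}\frac{\nu[y-z,y+z]}{2z}>\lambda\Big\}\Big|\le\frac{3\nu(\mathbb R)}\lambda .$$
Take $\lambda=12M(5\varepsilon)^\gamma/\varepsilon$. With probability at least $\frac78$ over $u$, every $z<\varepsilon$ satisfies
$$|\{|\tau|\le z\}|=\nu[-u-z,-u+z]\le2z\lambda\le120Mz^\gamma.$$
Call this event $E$. If no margin condition is required, let $E$ be the sure event.

**Step 4: Conclusion.** Each point of $S$ in a light cube is mislabelled, with $E$ holding, with probability at least $\frac18$. Across all classes, at most $144\cdot3^dn\varepsilon^2$ cubes are not light. The light cubes of some class therefore hold at least $3^{-d}T(S,h,144\cdot3^dn\varepsilon^2)$ of $S$. Integrating over these points gives the stated lower bound for $\mathbb E[\mathrm{Err}_p\,\mathbb I_E]$. Some $(u,\sigma)\in E$ has at least this risk. ∎

**Proof of Corollary 1.** Fix $\tau$ in the smaller class and a level $j$, and put $\varepsilon=20D\varepsilon_j$. For large $n$, Taylor's theorem gives $h_j\gtrsim\varepsilon^{1/\alpha}$. Levels at which $\varepsilon$ exceeds a fixed small constant contribute zero in Theorem 1, since the whole domain can then be covered.

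At any other level, choose a dyadic $h\asymp\varepsilon^{1/\alpha}$ with $C_{\alpha,d}\,\varepsilon h^{-\alpha}\le L$. By subdivision,
$$T(\{|\tau|\le\varepsilon\},h_j,\bar n\varepsilon_j^2)\le T(\{|\tau|\le\varepsilon\},h,c'\bar n\varepsilon^2).$$
Apply Theorem 2 with $\tau_0=\tau$ and budget $\lfloor c\bar n\rfloor$, for small $c$. The perturbed effect lies in $\mathcal A_f(2L,120M)$. Thus each of the $J+1$ terms in Theorem 1 is at most a constant times the stated minimax risk. ∎

### A.3 The Geometry of the Margin

**Lemma 1.** *Suppose $\|\tau\|_s\lesssim1$ and (1) holds with some $\gamma>0$. Let $0<\varepsilon\le1$, and let $\ell_0$ be the smallest dyadic side with $\ell_0^s\ge\varepsilon$. Then $S=\{|\tau|\le\varepsilon\}$ is a union of sets $S_\ell$, indexed by dyadic $\ell\in[\ell_0,1]$, such that:*

*(a) $|S_\ell|\lesssim\varepsilon^{1/m}\ell^{\,s(\gamma-1/m)}$.*

*(b) For every dyadic $h\ge\ell_0$, the set $S_\ell$ meets $\lesssim N(\ell,h)\log(2/h)$ dyadic cubes of side $h$.*

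*Proof.* **Step 1: Decomposition.** Call a dyadic cube of side $\ell$ *flat* if $|\tau|\le B\ell^s$ on it, where $B\ge\|\tau\|_\infty$ is a large constant. By (1), there are $\lesssim\ell^{s\gamma-d}$ flat cubes of side $\ell$.

Starting from $\mathcal X$, keep subdividing flat cubes whose side exceeds $\ell_0$. Let $S_\ell$ be the part of $S$ in leaves of side $\ell$. Every proper ancestor of a leaf is flat. So there are $\lesssim\ell^{s\gamma-d}$ leaves of side $\ell$, and (b) holds for $h\ge\ell$. Flat leaves have side $\ell_0\asymp\varepsilon^{1/s}$, so they satisfy both claims. It remains to treat non-flat leaves.

**Step 2: Non-flat cubes that meet $S$.** Let $Q$ be any such cube, of side $\ell\ge\ell_0$. On the unit cube define
$$G_Q(y)=\ell^{-s}\tau(x_Q+\ell y),\qquad A_Q=\sup|G_Q|>B,$$
where $x_Q$ is the lower corner of $Q$. Then $\inf|G_Q|\le1$. Write $G_Q=P+\rho$, with $P$ the Taylor polynomial of degree $\lceil s\rceil-1$. The remainder $\rho$ and its derivatives up to that order are bounded independently of $B$.

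For large $B$, the oscillation of $P$ is therefore at least $A_Q/2$. This is impossible if $s\le1$, which finishes that case. Assume $s>1$, so that $\deg P\le m=\lceil s\rceil-1$.

On polynomials of degree at most $m$ modulo constants, the following are equivalent norms, uniformly over $y$ in the unit cube:
$$\operatorname{osc}P,\qquad\int|\nabla P|,\qquad\max_{1\le i\le m,\ |v|=1}|\partial_v^iP(y)|.$$
Also, $\partial_v^iP(y)$ is Lipschitz in $(y,v)$ with constant $\lesssim\operatorname{osc}P$. Taking $B$ large enough to absorb $\rho$ gives two facts.

(i) $\int|\nabla G_Q|\gtrsim A_Q$.

(ii) The unit cube splits into boundedly many subcubes with the following property. On each, there are an order $1\le i\le m$ and a spherical cap of directions, of fixed radius, such that $|\partial_v^iG_Q|\ge1$ for every $v$ in the cap.

Van der Corput's sublevel estimate says that $|\phi^{(i)}|\ge1$ on an interval implies $|\{|\phi|\le z\}|\le C_iz^{1/i}$ (see Carbery et al., 1999). Applying it along lines in (ii) gives
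$$|\{|G_Q|\le z\}|\lesssim z^{1/m}\qquad(z>0).\tag{4}$$
Take $z=\varepsilon/\ell^s$, multiply by $\ell^d$ and sum over leaves. This proves (a).

**Step 3: Covering a non-flat leaf.** Let $Q$ be a non-flat leaf of side $\ell$ that meets $S$. Let $\ell_0\le h<\ell$ and $\eta=h/\ell$. In rescaled coordinates, the flat subcubes of side $h$ lie in $\{|G_Q|\le B\eta^s\}$. By (4), this set has volume $\lesssim\eta^{s/m}\le\eta$. There are thus $\lesssim\eta^{1-d}$ flat subcubes.

To count the others, consider
$$I=\int_{[0,1]^d}\frac{|\nabla G_Q|}{|G_Q|+\eta^s}\,dy.$$
The parent of $Q$ is flat, so $A_Q\le2^sB$. On each subcube in (ii), choose a well-conditioned basis $v_1,\dots,v_d$ from the cap. By Rolle's theorem, $G_Q$ has at most $m$ monotone pieces along each segment in direction $v_l$. The integral of $|\partial_{v_l}G_Q|/(|G_Q|+\eta^s)$ along the segment is therefore $\lesssim\log(2/\eta)$. Since $|\nabla G_Q|\lesssim\sum_l|\partial_{v_l}G_Q|$, Fubini's theorem gives $I\lesssim\log(2/\eta)$.

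Now let $Q'\subset Q$ be a non-flat cube of side $h$ that meets $S$. By rescaling and (i), its contribution to $I$ is
$$\eta^{d-1}\int\frac{|\nabla G_{Q'}|}{|G_{Q'}|+1}\gtrsim\eta^{d-1}\frac{A_{Q'}}{A_{Q'}+1}\gtrsim\eta^{d-1}.$$
Hence $S\cap Q$ meets $\lesssim\eta^{1-d}\log(2/\eta)$ cubes of side $h$. Multiplying by the number of leaves proves (b). ∎

### A.4 Proof of Theorem 3

**Step 1: Properties of $\Lambda$.** The function $H$ is nondecreasing on $(0,1]$. Since $s\gamma\le d$, the function $N(\ell,h)$ is nonincreasing in $h$. So for $K\ge1$, if $(\varepsilon,\ell)$ is feasible for $n/K$, then $(\varepsilon/\sqrt K,\ell)$ is feasible for $n$. This gives
$$\Lambda(n/K,\omega)\le K^{(p+1/m)/2}\Lambda(n,\omega).\tag{5}$$
The pair $(n^{-1/2},1)$ is always feasible, so $\Lambda$ is at least a fixed power of $1/n$.

Increasing $\omega$ from zero decreases $H$, and changes it only for $\varepsilon\le\omega$. The objective is at most $\varepsilon^{p+\gamma}$, because $\ell^s\ge\varepsilon$ and $\gamma\le1/m$. This proves the last assertion of the theorem.

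For $\omega=0$, write $\ell=\varepsilon^x$ with $x\in[0,1/s]$. Taking the largest feasible $\varepsilon$ gives the value $n^{-E(x)}$, where
$$E(x)=\frac{p+1/m-sx(1/m-\gamma)}{2+(d-1)/\alpha+(1-s\gamma)\min(x,1/\alpha)}.$$
This is linear-fractional, hence monotone, on $[0,1/\alpha]$. It is nonincreasing on $[1/\alpha,1/s]$. Its minimum is therefore at $0$ or $1/s$, which gives (2).

**Step 2: Upper bound.** Fix a level $j$ and put $\varepsilon=\varepsilon_j/2$. Since $\|\tau\|_s\lesssim1$, polynomial approximation of $\tau$ gives $h_j\gtrsim\varepsilon^{1/s}$ for large $n$. If $\varepsilon>\omega$, approximation by $f$ plus a Taylor polynomial of $\delta$ gives $h_j\gtrsim\varepsilon^{1/\alpha}$. Thus $h_j\gtrsim H(\varepsilon)$. Levels with $40D\varepsilon>1$ contribute zero for large $n$.

At the other levels, apply Lemma 1 to $\{|\tau|\le40D\varepsilon\}$, with a dyadic $h\ge\ell_0$ comparable to $H(\varepsilon)$. There are $O(J)$ pieces. The piece $S_\ell$ is covered by $\lesssim J\,N(\ell,H(\varepsilon))$ cubes of side $h_j$.

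Put $n'=c\bar n/J^2$ with $c$ small. All pieces with $N(\ell,H(\varepsilon))<n'\varepsilon^2$ can be covered together within the allowance $\bar n\varepsilon_j^2$. For any other piece, $(\varepsilon,\ell)$ is feasible for $\Lambda(n',\omega)$, so Lemma 1(a) gives $\varepsilon^p|S_\ell|\lesssim\Lambda(n',\omega)$. Theorem 1 now yields
$$\mathbb E\,\mathrm{Err}_p\lesssim J^2\Lambda(n',\omega)+e^{-J^2}.$$
Inequality (5) and the polynomial lower bound on $\Lambda$ complete the upper bound.

**Step 3: A hard prior.** Fix a feasible pair $(\varepsilon,\ell)$, and let $\Delta=d-s\gamma\in[0,d)$. We build a Cantor family of cubes from $\mathcal X$.

- If $\Delta>0$, put $\theta=2^{-d/\Delta}<\frac12$. Each cube has $2^d$ children, scaled by $\theta$ and concentric with its half-size subcubes.
- If $\Delta=0$, put $\theta=\frac14$. Each cube has one central child, scaled by $\theta$.

Generation $i$, denoted $\mathcal C_i$, has $\theta^{-i\Delta}$ cubes of side $\theta^i$ and total volume $\theta^{is\gamma}$. Choose $q$ with $\theta^{q+1}<\ell\le\theta^q$.

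Let $\psi$ be smooth with values in $[0,1]$, compactly supported in the open unit cube, and equal to 1 on its children. Let $w$ be smooth and radial about the centre of the unit cube, with $|w|\le1$ and $w=1$ beyond radius $\frac13$. Require $w$ to vanish exactly on the sphere of radius $\frac14$, with nonzero gradient there. Using subscripts for rescaling, set
$$F=1-\sum_{i<q}\big(\theta^{is}-\theta^{(i+1)s}\big)\sum_{Q\in\mathcal C_i}\psi_Q+\theta^{qs}\sum_{Q\in\mathcal C_q}(w_Q^m-1).$$
For $i\le q$, we have $F\ge\theta^{is}$ outside generation $i$. On $Q\in\mathcal C_q$, we have $F=\theta^{qs}w_Q^m$.

The norm $\|F\|_s$ is bounded independently of $q$. For $s\ge1$, each summand has bounded norm, and at any point at most one summand has a nonzero derivative of positive order. For $s<1$, we use
$$|F(x)-F(y)|\lesssim\sum_i\theta^{is}\min(1,|x-y|\theta^{-i})\lesssim|x-y|^s.$$

For $z\ge\theta^{qs}$, the lower bounds on $F$ give $|\{|F|\le z\}|\lesssim z^\gamma$. For $z<\theta^{qs}$, the sublevel set consists of neighbourhoods of the spheres in generation $q$, and
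$$|\{|F|\le z\}|\asymp\theta^{qs\gamma}(z/\theta^{qs})^{1/m}\le z^\gamma.\tag{6}$$
Take $\tau_0=c_0F$, with $c_0$ small enough that $\|\tau_0\|_s\le L/2$ and $\|\tau_0\|_\infty\le\frac14$. Then $\tau_0$ satisfies (1) with a constant $M_0$ depending only on $d,s,\gamma,L$. We assume $M\ge120M_0$.

**Step 4: Lower bound.** Let $\varepsilon'=c_1\varepsilon$ with $c_1<c_0$ small, and let $S=\{|\tau_0|\le\varepsilon'\}$. Choose a dyadic $h\in(H(\varepsilon)/2,H(\varepsilon)]$. Any cube of side $h$ holds a fraction at most $C/N(\ell,h)$ of $S$, with $C$ independent of $c_1$:

- If $h\ge\ell$, it meets boundedly many cubes of a generation $i\le q$ with $\theta^i\asymp h$. Each holds a fraction $\theta^{i\Delta}\asymp h^{d-s\gamma}$.
- If $h<\ell$, it meets boundedly many cubes of $\mathcal C_q$. It contains a fraction $\lesssim(h/\ell)^{d-1}$ of the spherical neighbourhood in each. Its fraction of $S$ is therefore $\lesssim\ell^\Delta(h/\ell)^{d-1}$.

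Feasibility gives $n\varepsilon'^2\le c_1^2N(\ell,h)$. For small $c_1$, any $144\cdot3^dn\varepsilon'^2$ cubes thus miss at least half of $S$. Set $f=\tau_0$. By Theorem 2 and (6), every design has risk
$$\gtrsim\varepsilon^{p+1/m}\ell^{\,s(\gamma-1/m)}$$
at some $\tau_0+g$ that satisfies (1).

It remains to check that this effect lies in $\mathcal F_f(\omega)$ when $c_1$ is small. If $\varepsilon>\omega$, then $\|g\|_\alpha\le L/2$, and we take $\tau_o=\tau_0$ and $\delta=g$. If $\varepsilon\le\omega$, then $\|g\|_s\le L/2$ and $\|g\|_\infty\le\omega$, and we take $\tau_o=\tau_0+g$ and $\delta=0$. Taking the supremum over feasible pairs finishes the proof. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

Let $\kappa=\min(1,s\gamma)$. For all $\ell,h\le1$ we have $N(\ell,h)\le h^{\kappa-d}$. The covering argument in Step 2 of A.4 uses no restriction on $\gamma$. It shows that a level contributes zero whenever $\varepsilon^{-(d-\kappa)/\alpha}<n'\varepsilon^2$. Every other level has $\varepsilon\le n'^{-\alpha/(2\alpha+d-\kappa)}$ and contributes $\lesssim\varepsilon^{p+\gamma}$ by (1). Summing proves the upper bound.

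If $\gamma\le\min(1,1/s)$, Theorem 3 applies, and the first term of (2) is a matching lower bound.

The remaining case has $1/\gamma$ an integer and $s\gamma>1$. Take $f=\tau_0=c_0(x_1-\frac12)^{1/\gamma}$, which satisfies (1) with a fixed constant. Let $\varepsilon=n^{-\alpha/(2\alpha+d-1)}$, and choose a dyadic $h\asymp\varepsilon^{1/\alpha}$. The slab $\{|\tau_0|\le c_1\varepsilon\}$ has volume $\asymp\varepsilon^\gamma$, and each cube holds a fraction at most $h^{d-1}$ of it. Since $n\varepsilon^2\asymp h^{1-d}$, Theorem 2 at precision $c_1\varepsilon$, with $c_1$ small, gives risk $\gtrsim\varepsilon^{p+\gamma}$ and $\|g\|_\alpha\le L/2$. This proves Theorem 4. ∎

For Corollary 2, take $p=1$, $\alpha=s$ and $\omega=0$. Treat label queries as queries to arm 1, and let arm 0 return zero. The upper bounds follow with $f=\tau_o=0$. The hard effects above satisfy $\|\tau_0+g\|_s\le L$ and allow binary labels, and revealing $\tau_0$ can only help the learner. The lower bounds therefore apply as well. Finally, equating the two exponents in (2) with $m=1$ gives $\gamma=\gamma_*$. ∎
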